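# The Exact Price of Partial Adaptivity in Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial-adaptive policy saves waiting time by selecting items in batches. Existing analyses aim to recover the guarantee of the sequential greedy policy, so they do not say how much of the optimal utility is lost to batching itself. In this paper, we determine this loss. Suppose that $k$ items, out of polynomially many, must be selected in $(1-\delta)k$ batches. For adaptive monotone and adaptive submodular utilities, the best such policy loses in the worst case a fraction
$$\frac{1+o(1)}{\mathrm e+\ln(1/\delta)}$$
of the fully adaptive optimum. The formula holds uniformly from polylogarithmically many batches up to $k-1$ batches, and it is attained by an efficient conversion that applies to any sequential policy. We also show that policywise submodularity reduces the loss to $\Theta(\delta)$, where the lower bound needs only $O(k)$ independent items. For general non-monotone utilities, every fixed $\delta>0$ can cost half of the optimum.

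## 1. Introduction

In experimental design, active learning and viral marketing, a decision maker selects items and learns their states. Feedback takes time, so it is natural to select several items before waiting for it. Tang and Yuan (2021a) call such policies *partial-adaptive*. They propose greedy policies with a parameter that trades utility against the number of batches, and they bound that number under an assumption called weak policywise submodularity.

What is the best possible tradeoff? The guarantees of Tang and Yuan (2021a) and Esfandiari et al. (2021) stop at $1-1/\mathrm e$. Greedy selection loses this factor even on deterministic instances, where batching costs nothing. A practitioner who already has a good sequential policy cannot learn from these results what it would cost to halve its waiting time.

We study this cost directly. The *price* of $r$ batches is the fraction of the fully adaptive optimum that the best $r$-batch policy loses, when both may select $k$ items. Write $\delta=1-r/k$ for the fraction of batches saved. Our contributions are as follows.

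- For adaptive monotone and adaptive submodular utilities, the worst-case price is $(1+o(1))/(\mathrm e+\ln(1/\delta))$ (Theorems 1 and 2, Corollary 1). For large $k$, saving 50%, 10% or 1% of the batches can thus cost 29.3%, 19.9% or 13.7% of the utility, and no more. Saving a single batch can cost $(1+o(1))/\ln k$. Our policy follows a given sequential policy for a random number of steps and then switches to batched greedy selection.
- For policywise submodular utilities, the worst-case price lies between $\delta/\mathrm e-o(1)$ and $\delta$ (Theorems 3 and 4). Up to any fixed additive error, the lower bound holds with $O(k)$ independent items and constantly many states. Hence the adaptivity gap $\mathrm e/(\mathrm e-1)$ of Asadpour and Nazerzadeh (2016), which concerns one batch, does not shrink even with $o(n)$ batches on $n$ items.
- For non-monotone adaptive submodular utilities, the worst-case price is at least $1/2-o(1)$ whenever $k-r\to\infty$ (Theorem 5).

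The hard instances in the first and third results are weak policywise submodular, so the weak and full forms of that assumption behave very differently. All lower bounds allow unlimited computation and full knowledge of the prior.

## 2. Related Work

Golovin and Krause (2011) introduce adaptive submodularity and prove that sequential greedy selection achieves $1-1/\mathrm e$ in the monotone case. Gotovos et al. (2015) and Tang (2021) obtain $1/\mathrm e$ in the non-monotone case. Chen and Krause (2013) compare batched policies with a batched benchmark.

The closest studies are Esfandiari et al. (2021) and Tang and Yuan (2021a). The former give a policy for the ratio $1-1/\mathrm e-\epsilon$ with $O(\log n\log k)$ batches, and show that $o(\log n)$ batches cannot guarantee a constant ratio. The latter point out a gap in that batch analysis, and use a weak form of the policywise submodularity of Tang and Yuan (2021b) in their own. Our greedy subroutine is the batching rule of Tang and Yuan (2021a). Lemma 3 adapts the decay argument of these two papers and needs no policywise assumption. To our knowledge, no published result for this problem gives a batched guarantee above $1-1/\mathrm e$.

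Round tradeoffs are also known for stochastic covering (Agarwal et al. 2019, Ghuge et al. 2021) and stochastic knapsack (Barak and Talgam-Cohen 2026). The rounds counted by Balkanski and Singer (2018) are rounds of oracle evaluations, which are free in our model.

Our constructions borrow several tools. Section 4.3 combines pointer chasing (Papadimitriou and Sipser 1984) with a planted coverage function of the kind used by Feige (1998). Section 5 uses tree codes (Schulman 1996), a list-decoding argument in the spirit of Braverman and Efremenko (2014), and the idea of placing codewords inside a smoothed submodular function (Dobzinski and Vondrák 2012). Section 6 uses secret sharing (Shamir 1979).

## 3. Preliminaries and Problem Formulation

### 3.1. Items and States

Let $E$ be a set of $n$ items and $O$ a finite set of states. A random realization $\Phi:E\to O$ is drawn from a known prior. A *partial realization* $\psi\subseteq E\times O$ is the restriction of a realization of positive probability to a set $\mathrm{dom}(\psi)$. We write $\Phi\sim\psi$ if $\Phi$ agrees with $\psi$. The utility $f$ is a nonnegative function of partial realizations, and $f(S,\phi)$ means $f(\phi|_S)$.

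### 3.2. Policies and Problem Formulation

A feasible policy selects at most $k\le n$ items. An *$r$-batch policy* selects them in at most $r$ batches, each chosen using only the states of earlier batches. Let $f_{avg}(\pi)$ be the expected utility of $\pi$, and let $\mathrm{OPT}(k,r)$ be its maximum over feasible $r$-batch policies. Define
$$\mathrm{price}(r)=1-\frac{\mathrm{OPT}(k,r)}{\mathrm{OPT}(k,k)}.$$
A randomized policy is a mixture of deterministic ones, so lower bounds on the price need only consider deterministic policies.

We write $\pi_t$ for $\pi$ stopped after $t$ selections. The concatenation $\pi@\pi'$ runs $\pi$ and then runs $\pi'$ from a fresh start. It selects the union of their items, so $f_{avg}(\pi@\pi')=f_{avg}(\pi'@\pi)$.

### 3.3. Adaptive and Policywise Submodularity

Let
$$\Delta(e\mid S,\psi)=\mathbb E[f(S\cup\{e\},\Phi)-f(S,\Phi)\mid\Phi\sim\psi],\qquad \Delta(e\mid\psi)=\Delta(e\mid\mathrm{dom}(\psi),\psi).$$
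Let $V(S,b\mid\psi)$ be the largest expected gain, given $\psi$, of a policy that adds at most $b$ items from $S$.

**Definition 1** (Golovin and Krause 2011). The utility is *adaptive submodular* if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$. It is *adaptive monotone* if $\Delta(e\mid\psi)\ge0$ always.

**Definition 2** (Tang and Yuan 2021a,b). The utility is *policywise submodular* (for all cardinality constraints) if $V(S,b\mid\psi)\ge V(S,b\mid\psi')$ for all $b$, all $\psi\subseteq\psi'$ and all $S$ disjoint from $\mathrm{dom}(\psi')$. It is *weak policywise submodular* (for the budget $k$) if $V(E\setminus\mathrm{dom}(\psi),k-|\psi|\mid\psi)\le\mathrm{OPT}(k,k)$ whenever $|\psi|\le k$.

**Lemma 1.** *Suppose that $f(\cdot,\phi)$ is submodular for every $\phi$, and that $f(S\cup\{e\},\phi)-f(S,\phi)$ is determined by $\phi|_S$ for all $S$ and $e$. Then $f$ is adaptive submodular. If some feasible policy always attains the largest value of $f$, then $f$ is also weak policywise submodular.*

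*Proof:* Given $\psi\subseteq\psi'$, take $\phi\sim\psi'$. Both $\Delta(e\mid\psi)$ and $\Delta(e\mid\psi')$ are marginal values of $f(\cdot,\phi)$, which gives the first claim. The second holds because $f\ge0$, so no gain exceeds the largest value of $f$. $\Box$

## 4. Monotone Utilities

In this section, $f$ is adaptive monotone and adaptive submodular. Put $M(\psi)=\max_{e\in E}\Delta(e\mid\psi)$. This quantity is nonnegative and does not increase as $\psi$ grows.

### 4.1. Algorithm Design

We are given a feasible sequential policy $\pi$ and $\epsilon\in(0,1)$. Set
$$\alpha=1-\epsilon,\qquad T=\Big\lceil\frac2\epsilon\ln\frac{4n}{\epsilon}\Big\rceil\Big\lceil\frac4\epsilon\ln\frac{k(k+2)}\epsilon\Big\rceil .$$
Suppose $T\le r\le k$, and let $d=r-T$. Give each $t\in\{0,\dots,d-1\}$ the weight $1/(k-t-1)$ and give $d$ the weight $\mathrm e-1$. Then add $1$ to the weight of $0$. The resulting weights $\omega_0,\dots,\omega_d$ have sum
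$$\Lambda=\mathrm e+\sum_{j=k-d}^{k-1}\frac1j,\qquad\text{so that}\qquad \mathrm e+\ln\frac{k}{k-d}\le\Lambda\le k+2.$$

**Algorithm 1: Follow-then-Batch Policy $\pi^{b}$**

1. Draw $t$ with probability $\omega_t/\Lambda$. Run $\pi_t$, one item per batch.
2. Repeat the following $T$ times, or until $k$ items have been selected.
   - Let $\psi$ be the current observation and $S=\mathrm{dom}(\psi)$.
   - While $|S|<k$ and $\max_{e\notin S}\Delta(e\mid S,\psi)\ge\alpha M(\psi)$, add a maximizer to $S$.
   - Select the new items as one batch and observe their states.

The policy uses at most $r$ batches. It runs in polynomial time given oracles for $\pi$ and $\Delta$.

### 4.2. Performance Analysis

**Theorem 1.** *For every feasible policy $\pi$ and every $T\le r\le k$,*
$$f_{avg}(\pi^b)\ge(1-\epsilon)^2\left(1-\frac1{\mathrm e+\ln\frac{k}{k-r+T}}\right)f_{avg}(\pi).$$

By conditioning on its random bits, we may assume that $\pi$ is deterministic. By monotonicity, we may extend it to select exactly $k$ items. Put $G_u=f_{avg}(\pi_u)$ and $R_u=G_k-G_u\ge0$.

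Fix the switching time $t$, and let $\sigma$ be Algorithm 1 without the limit of $T$ repetitions. Let $v_i=f_{avg}(\sigma_{t+i})-G_t\ge0$ be the expected gain of its first $i$ greedy selections. The first of two lemmas shows that a greedy selection competes with every suffix of $\pi$.

**Lemma 2.** *For $0\le i<k-t$ and $t\le u<k$,*
$$v_{i+1}\ge\Big(1-\frac1{k-u}\Big)v_i+\frac{\alpha R_u}{k-u}.$$

*Proof:* Let $\Psi$ consist of the items of $\sigma_{t+i}$ with their states, whether observed yet or not. The next item is chosen in a batch that starts from an observation $\psi\subseteq\Psi$. Its expected gain given $\psi$ is at least $\alpha M(\psi)$, and $M(\psi)\ge M(\Psi)$. Hence
$$v_{i+1}-v_i\ge\alpha\,\mathbb E[M(\Psi)].$$

After $\Psi$, each further selection has conditional expected gain at most $M(\Psi)$. Therefore
$$(k-u)\,\mathbb E[M(\Psi)]\ge f_{avg}(\sigma_{t+i}@\pi)-f_{avg}(\sigma_{t+i}@\pi_u).$$
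The first term on the right is at least $G_k$ by monotonicity. To bound the second, run $\pi_u$ first. The first $t$ items of $\sigma$ then add nothing. By adaptive submodularity and monotonicity, each later item adds in expectation at most what it adds in $\sigma$ alone. So the second term is at most $G_u+v_i$.

Thus $v_{i+1}-v_i\ge\alpha(R_u-v_i)/(k-u)$. The lemma follows since $\alpha v_i\le v_i$. $\Box$

**Lemma 3.** *Stopping $\sigma$ after $T$ greedy batches loses at most $\epsilon M(\emptyset)/(k+2)$ in expectation.*

*Proof:* Let $M_l$ be the value of $M$ after $l$ greedy batches, or $0$ if the budget is exhausted. Condition on a history with $M_l=\mu>0$, and put $\beta=1-\epsilon/2$. At any later time, call an item *heavy* if budget remains and its marginal utility exceeds $\beta\mu$. An item that is not heavy never becomes heavy.

Suppose a later batch neither selects a heavy item $e$ nor exhausts the budget. Then the expected marginal utility of $e$ after that batch is below $\alpha\mu$. By Markov's inequality, $e$ stays heavy with probability at most $\alpha/\beta\le\beta$.

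After $s=\lceil(2/\epsilon)\ln(4n/\epsilon)\rceil$ more batches, a heavy item therefore remains with probability at most $n\beta^s\le\epsilon/4$. It follows that $\mathbb E[M_{l+s}]\le(1-\epsilon/4)\mathbb E[M_l]$. Iterating gives $\mathbb E[M_T]\le\epsilon M(\emptyset)/(k(k+2))$. The omitted selections gain at most $k\,\mathbb E[M_T]$. $\Box$

*Proof of Theorem 1:* Define
$$y_d=(1-1/\mathrm e)R_d,\qquad y_u=\Big(1-\frac1{k-u}\Big)y_{u+1}+\frac{R_u}{k-u}\quad(0\le u<d).$$
Apply Lemma 2 with $u=d$ to the first $k-d$ greedy selections. This gives $v_{k-d}\ge\alpha y_d$. Apply it with $u=d-1,\dots,t$ to the remaining selections. This gives $v_{k-t}\ge\alpha y_t$. Writing $\ell_t=R_t-y_t$, we obtain
$$f_{avg}(\sigma)\ge G_t+\alpha y_t\ge\alpha(G_k-\ell_t).$$

The recursion says that $y_u-y_{u+1}=\ell_u/(k-u-1)$ and $y_d=(\mathrm e-1)\ell_d$. Hence
$$\sum_{t=0}^d\omega_t\ell_t=\ell_0+(y_0-y_d)+y_d=R_0\le G_k.$$
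Averaged over $t$, the utility of $\sigma$ is thus at least $\alpha(1-1/\Lambda)G_k$.

This average is also at least $M(\emptyset)/(k+2)$, because $t=0$ has probability at least $1/\Lambda$. By Lemma 3, the limit of $T$ repetitions costs at most an $\epsilon$ fraction of it. $\Box$

*Remark:* The reference policy $\pi$ is needed for efficiency. Without it, beating $1-1/\mathrm e$ by a constant is NP-hard even for deterministic coverage (Feige 1998).

### 4.3. A Matching Lower Bound

**Theorem 2.** *For all $1\le r<k$, there is an adaptive monotone, adaptive submodular and weak policywise submodular instance with $9k^5$ items such that*
$$\mathrm{price}(r)\ge\frac1{\mathrm e+\ln\frac k{k-r}+O\big((k-r)^{-1/2}\big)}.$$

The instance contains a chain that can be followed only one step per batch. Its weights make every point of leaving the chain cost at least one unit of utility.

*Proof:* **Blocks.** Let $m=k-r$. Define $b_0=K_0=m+1$, and for $j\ge1$ define
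$$b_j=\lceil\sqrt{K_{j-1}}\rceil,\qquad K_j=K_{j-1}+b_j.$$
Let $p$ be the largest index with $K_p\le k$. Group the *layers* $1,\dots,k$ into blocks, starting from the end. Block $0$ consists of the last $b_0$ layers, block $1$ of the preceding $b_1$ layers, and so on up to block $p$. Thus block $0$ begins at layer $r$, and the first $k-K_p$ layers belong to no block.

Put $c_j=b_j-1\ge1$ and $N_j=c_0+\dots+c_j$. The blocks have weights
$$W_0=\mathrm e^{K_1/m},\qquad W_j=\frac{c_j}{N_{j-1}}\,\mathrm e^{2/c_j}\quad(1\le j\le p).$$
We have $W_0=\mathrm e+O(m^{-1/2})$. For $j\ge1$, the bounds $N_{j-1}\ge K_{j-1}/2$ and $c_j\le\sqrt{K_{j-1}}$ give $W_j\le\ln(N_j/N_{j-1})+O(1/K_{j-1})$. Since $\sqrt{K_j}\ge\sqrt{K_{j-1}}+1/3$, the error terms sum to $O(m^{-1/2})$. Hence
$$W:=\sum_{j=0}^pW_j\le\mathrm e+\ln(k/m)+O(m^{-1/2}).\tag{1}$$

**Items and states.** An item is a triple $(i,z,u)$ with a layer $i\in[k]$, a tag $z\in[3k^2]$ and a color $u\in[3k^2]$. Each layer has a secret tag $z_i$, and each block has a secret color $u_j$. We fix $z_1=1$. All other secrets are independent and uniform.

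An item is a *link* if $z=z_i$. An item of block $j$ is *aligned* if $u=u_j$, or if it is a link in the first layer of that block. The state of an item tells whether it is a link and whether it is aligned. In addition:

- a link in layer $i<k$ shows $z_{i+1}$;
- an aligned item of block $j$ shows $u_j$ and the secret tag of the first layer of block $j$.

**Utility.** Given $S$, let $a_j$ count the layers of block $j$ in which $S$ has an aligned item. Let $s_j$ count the unaligned items of $S$ in block $j$. Define
$$f(S,\phi)=\sum_{j=0}^pW_j\Big[1-\Big(1-\frac{a_j}{b_j}\Big)\Big(1-\frac1{b_j}\Big)^{s_j}\Big].$$
An aligned item has marginal value $(W_j/b_j)(1-1/b_j)^{s_j}$, or $0$ if its layer is already counted. An unaligned item has marginal value $(W_j/b_j)(1-a_j/b_j)(1-1/b_j)^{s_j}$. These values are nonnegative and nonincreasing in $S$.

If $a_j=0$, the two values coincide. If $a_j>0$, the observed states identify all aligned items of block $j$. So the marginal values are determined by the observations.

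A sequential policy can select a link in each layer, using the color $u_j$ after the first layer of block $j$. It always obtains the maximum value $W$. Lemma 1 now gives the stated properties.

**Batched policies.** Fix an $r$-batch policy. A secret is *exposed* if it is $z_1$ or was shown in an earlier batch. A selection is *lucky* if it matches the unexposed tag of its layer or the unexposed color of its block.

Given a history without lucky selections, each unexposed secret is uniform over the values not yet tried for it. There are at least $3k^2-k$ such values. So the run contains a lucky selection with probability at most $2k/(3k^2-k)\le1/k$.

Consider a run without one. The first aligned item selected in a block must be a link in its first layer. Consequently, the first link selected in layer $i>1$ comes in a later batch than some link in layer $i-1$.

Call a block *opened* if a link in its first layer is selected within the first $r-1$ batches. Block $0$ is not opened, since it begins at layer $r$. Let $j\le p$ be the largest index such that none of the blocks $0,\dots,j$ is opened, and let $n_i$ count the selections in block $i$. If $j<p$, the policy has selected an item in every layer preceding block $j+1$. If $j=p$, then $k<K_{j+1}$. In both cases,
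$$n_0+\dots+n_j\le K_{j+1}.$$

An unopened block $i$ has $a_i\le1$, so it loses at least $W_i(1-1/b_i)^{n_i}\ge W_i\mathrm e^{-n_i/c_i}$. Jensen's inequality with weights $c_i/N_j$ bounds the total loss from below by
$$N_j\exp\Big(\frac1{N_j}\Big[\sum_{i=0}^jc_i\ln\frac{W_i}{c_i}-K_{j+1}\Big]\Big).\tag{2}$$

The term with $i=0$ equals $K_1-N_0\ln N_0$. For $i\ge1$, we have $K_i\le b_i^2+b_i$, so $b_{i+1}\le c_i+2$. Convexity of $x\ln x$ then gives
$$c_i\ln\frac{W_i}{c_i}=2-c_i\ln N_{i-1}\ge b_{i+1}-(N_i\ln N_i-N_{i-1}\ln N_{i-1}).$$
The sum in (2) is therefore at least $K_{j+1}-N_j\ln N_j$, so (2) is at least $1$.

We conclude that $\mathrm{price}(r)\ge(1-1/k)/W$. The theorem follows from (1), since $W/k=O(m^{-1/2})$. $\Box$

**Corollary 1.** *Fix $c\ge6$. As $k\to\infty$, uniformly over $\ln^7k\le r\le k-1$, the worst-case price over adaptive monotone and adaptive submodular instances with $n\le k^c$ is*
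$$\frac{1+o(1)}{\mathrm e+\ln\frac k{k-r}}.$$

*Proof:* Apply Theorem 1 to an optimal policy with $\epsilon=\ln^{-2}k$, so that $T=O(\ln^6k)$. The factor $(1-\epsilon)^2$ adds only $o(1/\ln k)$ to the price. If $k-r\ge\sqrt k$, the denominators in Theorems 1 and 2 are both $\mathrm e+\ln\frac k{k-r}+o(1)$. Otherwise they differ from $\mathrm e+\ln\frac k{k-r}\ge\frac12\ln k$ by $O(\ln\ln k)$. $\Box$

## 5. Policywise Submodular Utilities

In the preceding instance, early selections are needed for what they reveal about later items. Full policywise submodularity allows such selections to be skipped.

**Theorem 3.** *If $f$ is policywise submodular, monotone or not, then $\mathrm{price}(r)\le1-r/k$.*

*Proof:* Take an optimal policy for a budget $b\ge2$, and let $\Psi_j$ be its observation after $j$ steps. Some step $j$ has expected gain at most $\mathrm{OPT}(b,b)/b$. Run the first $j-1$ steps and continue optimally with $b-j$ items. By Definition 2 with $S=E\setminus\mathrm{dom}(\Psi_j)$, this continuation gains at least as much in expectation as the original steps $j+1,\dots,b$.

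Hence $\mathrm{OPT}(b-1,b-1)\ge(1-1/b)\mathrm{OPT}(b,b)$. Iterating gives $\mathrm{OPT}(k,r)\ge\mathrm{OPT}(r,r)\ge(r/k)\mathrm{OPT}(k,k)$. $\Box$

The main theorem of this section shows that a linear loss is unavoidable, even when no state says anything about any other.

**Theorem 4.** *For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. For each $k\ge C$, there is an instance with $n\le Ck$ and $|O|\le C$, with independent uniform states, and with a monotone submodular set function $f$ on $E\times O$, such that*
$$\mathrm{price}(r)\ge\frac{1-r/k}{\mathrm e}-\epsilon\qquad\text{for all }1\le r\le k.$$

Such an instance is adaptive monotone, adaptive submodular and policywise submodular. Indeed, further observations leave the law of the other states unchanged and can only lower their marginal values.

A direct construction would use one item for each history of states, and so would need exponentially many items. We let histories share $O(k)$ items through a code. The main difficulty is to keep the utility submodular under this sharing.

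### 5.1. Instance Design

Set
$$\eta=\epsilon/4,\qquad\gamma=1-\eta,\qquad R=\ln(1/\eta),\qquad q=\lceil2/\eta^2\rceil,\qquad O=[q].$$
We take $\tau>0$ small in terms of $\eta$, then $\lambda>0$ small in terms of $\eta$ and $\tau$, and then $k$ large. In this section, constants in $O(\cdot)$ depend only on $\eta$. Constants in $O_\tau(\cdot)$ depend only on $\eta$ and $\tau$.

Let $L=\lceil2/\lambda\rceil$ and $t_l=\lfloor lk/L\rfloor$ for $0\le l\le L$. A *string* is a word over $O$ of length at most $k$. A *node* is a string whose length is some $t_l$. The nodes form a tree under the prefix order, and $v^-$ denotes the parent of $v$.

**Lemma 4.** *There are a set $E$ whose size is a constant times $k$, a pool $I_v\subseteq E$ for each node, and a label $e(h)\in E$ for each string shorter than $k$, with these properties.*

- *(a) The root has pool $E$, and $I_v\subseteq I_{v^-}$. Pools of distinct siblings share at most $\lambda k/q$ items.*
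- *(b) If $v$ is the longest node that is a prefix of $h$, then $e(h)$ lies in $I_v$ but in the pool of no child of $v$. Distinct prefixes of a string have distinct labels.*
- *(c) Every prefix-closed set $U$ of at most $3k/\eta$ labeled strings has at least $|U|-k$ distinct labels.*

*Proof:* We choose pool sizes from the leaves upward, starting with empty pools. Suppose the children need pools of size $ck$. Two random subsets of that size in a set of size $c'k$ share at least $\lambda k/q$ items with probability at most $2^{ck}(c/c')^{\lambda k/q}$. This is below $q^{-2k}$ for a large constant $c'$, so suitable pools for all children fit into $c'k$ items. The pool of the parent $v$ consists of these items and a further set $J_v$ of $Qk$ items, where $Q$ is a constant. There are only $L$ levels, so $|E|/k$ is a constant.

For $h$ and $v$ as in (b), draw $e(h)$ uniformly from $J_v$, excluding the labels of shorter prefixes of $h$. Fix $U$ and reveal its labels in order of length. Each repeats an earlier one with conditional probability at most $3/(\eta(Q-1))$. So $U$ violates (c) with probability at most $2^{3k/\eta}\big(3/(\eta(Q-1))\big)^k$.

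There are at most $2^{qN}$ prefix-closed sets of size $N$, since such a set is determined by listing which extensions of each member belong to it. A union bound proves (c) for large $Q$. $\Box$

Let $\Omega=E\times O$. For a string $h=o_1\cdots o_t$, define
$$A(h)=\{(e(o_1\cdots o_{i-1}),o_i):1\le i\le t\}.$$
This is the observation of a policy that follows the labels and sees the states $h$. For a node $v$, put $C_v=I_v\times O$. For a non-root node, put $A_v=A(v)\setminus A(v^-)$ and $D_v=A_v\cup C_v$. Lemma 4 gives, for distinct siblings $v,v'$,
$$A_v\cap C_v=\emptyset,\qquad D_v\subseteq C_{v^-},\qquad|A_v|\le\lambda k,\qquad|D_v\cap D_{v'}|\le2\lambda k.\tag{3}$$

For $x\in[0,1/k]^\Omega$, write $x(S)=\sum_{s\in S}x_s$ and $|x|=x(\Omega)$. Define
$$w(P)=\frac1{1-\gamma P},\quad P_v=x(A(v)),\quad p_v=x(A_v),\quad m_v=x(C_v),\quad a_v=w(P_v)-w(P_{v^-}),$$
with $p_v=a_v=0$ at the root. Note that $P_v\le1$, $p_v\le\lambda$, $w'=\gamma w^2$ and $w''=2\gamma ww'$.

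Fix a smooth nondecreasing function $\chi$ that is $0$ on $[0,\tau/2]$ and $1$ on $[\tau,\infty)$. Let $\theta(m)=\int_0^m\chi(u/2)\,du$. Then $\theta$ is convex and vanishes on $[0,\tau]$. Also $\theta'=1$ on $[2\tau,\infty)$, and $m-2\tau\le\theta(m)\le m$. Define
$$B(x)=\sum_va_v\,\theta(m_v),\qquad \kappa_y(x)=\prod_{\substack{\text{siblings }\{v,v'\}\\ y\in D_v\cap D_{v'}}}\big(1-\chi(m_v)\chi(m_{v'})\big)\quad(y\in\Omega).$$
The bonus $B$ rewards selections from the pool of a history whose own pairs have been observed. The factor $\kappa_y$ removes pairs that are claimed by two different branches. Finally, let
$$\tilde x_y=\kappa_y(x)\,x_y,\qquad Z(x)=|x|+B(\tilde x),\qquad f(S)=\min\{1-\eta,\ 1-\mathrm e^{-Z(\mathbf 1_S/k)}\}\quad(S\subseteq\Omega).$$

### 5.2. Verifying Submodularity

We work with vectors satisfying $|x|\le R+1$. The root and the nodes with $m_v\ge\tau/2$ form a subtree, which we call *visible*. It has fewer than $\nu=\lceil4(R+1)/\tau\rceil$ leaves. Otherwise (3) would give $|x|\ge\nu\tau/2-\nu^2\lambda>R+1$.

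Let $\mathcal T$ be the smaller subtree formed by the root and the nodes with $m_v>\tau$. Only these nodes contribute to $B$ or its derivatives at $x$, and sums over nodes below range over $\mathcal T$. The terms $a_v$, $\partial_ya_v$ and $\partial_y\partial_za_v$ are nonnegative and telescope along each path. Hence
$$0\le\partial_yB\le O_\tau(1),\qquad0\le\partial_y\partial_zB\le O_\tau(1).\tag{4}$$

Call $y\in\Omega$ *clean* for $x$ if the non-root nodes $v\in\mathcal T$ with $y\in D_v$ lie on one path from the root. Call $x$ clean if every element of its support is clean.

For clean $y$, let $u(y)$ be the deepest node of $\mathcal T$ with $y\in C_{u(y)}$, and put $P(y)=P_{u(y)}$. For clean $y$ and $z$, write $y\prec z$ if $y\in A(u(z))$. If a clean $y$ lies in $A_v$ with $v\in\mathcal T$, then $v$ is unique and $u(y)=v^-$, by (3). It follows that $\prec$ is a strict partial order. For clean $x$, $y$ and $z$, telescoping gives
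$$\begin{aligned}
\sum_va_vm_v&=\sum_sx_s\big(w(P(s))-1\big),\\
\sum_v(\partial_ya_v)m_v&=\sum_{s\succ y}x_sw'(P(s)),\\
\sum_v(\partial_y\partial_za_v)m_v&=\sum_{s\succ y,\ s\succ z}x_sw''(P(s)),
\end{aligned}\tag{5}$$
where $s$ ranges over the support of $x$.

**Lemma 5.** *If $x$, $y$ and $z$ are clean, then*
$$\partial_y\partial_zB\le\gamma(1+\partial_yB)(1+\partial_zB)+O(\tau)+O_\tau(\lambda).$$

*Proof:* Put
$$H(y)=w(P(y))+\sum_{s\succ y}x_sw'(P(s)),\qquad\Gamma(y)=w'(P(y))+\sum_{s\succ y}x_sw''(P(s)).$$

*Step 1: first derivatives.* We have
$$\partial_yB=\sum_v(\partial_ya_v)\theta(m_v)+\sum_{v:\,y\in C_v}a_v\theta'(m_v).$$
Except at the one node with $y\in A_v$, if there is one, $\partial_ya_v=O(p_v)$. Also $\sum_vp_v\le|x|$, because $x$ is clean. So $\sum_v\partial_ya_v=O(1)$, and replacing $\theta(m_v)$ by $m_v$ changes the first sum by $O(\tau)$.

The second sum runs along a path. Its nodes with $m_v<2\tau$ have $\sum p_v\le\lambda+2\tau$, since the sets $A_v$ of all but the first lie in the set $C_v$ of the first. So replacing $\theta'$ by $1$ changes this sum by $O(\tau)$. By (5),
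$$1+\partial_yB\ge H(y)-O(\tau).$$
Since $1\le H\le O(1)$, it remains to prove that
$$\partial_y\partial_zB\le\gamma H(y)H(z)+O_\tau(\lambda).\tag{6}$$

*Step 2: two inequalities for $H$.* For any clean $y\prec z$,
$$w(P(z))\le w(P(y))+\sum_{y\prec s\prec z}x_sw'(P(s))+O(\lambda).\tag{7}$$
To see this, write $w(P(z))-w(P(y))$ as the sum of $a_v$ over the nodes after $u(y)$ on the path to $u(z)$. The first term is $O(\lambda)$. Each later term is at most $p_vw'(P_{v^-})+O(\lambda p_v)$. For such a node, every $s\in A_v$ in the support has $y\prec s\prec z$ and $P(s)=P_{v^-}$.

By transitivity, (7) implies
$$H(y)\ge H(z)-O(\lambda)\qquad\text{if }y\prec z.\tag{8}$$
Next let $\xi=\sum_{s\succ z}x_sw'(P(s))$. Use $w''=2\gamma ww'$ and apply (7) to each pair $z\prec s$. Every unordered pair of successors of $z$ then occurs at most once, so
$$\Gamma(z)\le\gamma w(P(z))^2+2\gamma w(P(z))\xi+\gamma\xi^2+O(\lambda)=\gamma H(z)^2+O(\lambda).\tag{9}$$

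*Step 3: second derivatives.* Write $\partial_y\partial_zB=\Sigma_1+\Sigma_2+\Sigma_3+\Sigma_4$, where
$$\begin{aligned}
\Sigma_1&=\sum_v(\partial_y\partial_za_v)\theta(m_v),&\Sigma_2&=\sum_{v:\,z\in C_v}(\partial_ya_v)\theta'(m_v),\\
\Sigma_3&=\sum_{v:\,y\in C_v}(\partial_za_v)\theta'(m_v),&\Sigma_4&=\sum_{v:\,y,z\in C_v}a_v\theta''(m_v).
\end{aligned}$$
The sum $\Sigma_1$ is at most the last line of (5). The sum $\Sigma_2$ vanishes unless $y\prec z$, and $\Sigma_3$ vanishes unless $z\prec y$.

Let $v^*$ be the deepest common ancestor of $u(y)$ and $u(z)$. Then $\Sigma_4$ runs along the path to $v^*$, where $a_v\le w'(P_{v^*})p_v$. Since $m_{v^-}\ge m_v+p_v$, the intervals $[m_v,m_v+p_v]$ on this path have disjoint interiors and lie in $[m_{v^*},\infty)$. Comparison with the integral of $\theta''$ gives
$$\Sigma_4\le w'(P_{v^*})\big(1-\theta'(m_{v^*})\big)+O_\tau(\lambda).\tag{10}$$

Up to exchanging $y$ and $z$, there are three cases.

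- Suppose $y\prec z$. Let $v_0\in\mathcal T$ be the node with $y\in A_{v_0}$, so that $v^*=v_0^-$. Telescoping gives
$$\Sigma_2\le w'(P(z))-w'(P_{v_0})\big(1-\theta'(m_{v_0})\big).$$
Since $P_{v^*}\le P_{v_0}$ and $m_{v^*}\ge m_{v_0}$, the subtracted term is at least the main term of (10). So $\partial_y\partial_zB\le\Gamma(z)+O_\tau(\lambda)$. Now (8) and (9) give (6).
- Suppose $y$ and $z$ are incomparable and have a common successor. Then they lie in the same set $A_v$ with $v\in\mathcal T$. Hence $u(y)=u(z)$ and $H(y)=H(z)$. Again $\partial_y\partial_zB\le\Gamma(z)+O_\tau(\lambda)$, and (9) gives (6).
- Otherwise only $\Sigma_4$ remains. Here (6) follows from (10) and $w'(P_{v^*})\le\gamma w(P(y))w(P(z))$. $\Box$

**Lemma 6.** *The set function $f$ is monotone and submodular.*

*Proof:* Fix $x$ with $|x|\le R+1$. If $\kappa_y(x)>0$, then $y$ is clean for $\tilde x$. Otherwise $y\in D_v\cap D_{v'}$ for two siblings with $\tilde x(C_v),\tilde x(C_{v'})>\tau$, and $\tilde x\le x$ would force $\kappa_y(x)=0$. In particular, $\tilde x$ is clean.

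Near $x$, only pairs of visible siblings affect the factors $\kappa_s$. There are at most $\nu^2$ such pairs, since each is determined by two leaves of the visible subtree. So the first and second derivatives of $\kappa_s$ are $O_\tau(1)$. By (3), they vanish except for $s$ in a set of $x$-mass at most $2\lambda\nu^2$. The chain rule and (4) give
$$\begin{aligned}
\partial_yZ&=1+\kappa_y\partial_yB+O_\tau(\lambda),\\
\partial_y\partial_zZ&=\kappa_y\kappa_z\partial_y\partial_zB+(\partial_z\kappa_y)\partial_yB+(\partial_y\kappa_z)\partial_zB+O_\tau(\lambda),
\end{aligned}$$
where the derivatives of $B$ are evaluated at $\tilde x$.

The first line shows that $\partial_yZ\ge1/2$. In the second line, the two middle terms are nonpositive. The first term either vanishes or is bounded by Lemma 5. Since $\kappa_y(1+\partial_yB)\le1+\kappa_y\partial_yB$, we obtain
$$\partial_y\partial_zZ\le\gamma\,\partial_yZ\,\partial_zZ+O(\tau)+O_\tau(\lambda)\le\partial_yZ\,\partial_zZ,$$
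by choosing $\tau$ and then $\lambda$ to make the errors at most $\eta/4$. Thus $1-\mathrm e^{-Z}$ has nonnegative first derivatives and nonpositive second derivatives wherever $|x|\le R+1$.

It suffices to check monotonicity and submodularity on quadruples $S$, $S\cup\{y\}$, $S\cup\{z\}$, $S\cup\{y,z\}$. If $|S|<Rk$, all four sets lie in the region just considered, and taking the minimum with a constant preserves the two properties. If $|S|\ge Rk$, all four values are $1-\eta$, because $Z(x)\ge|x|$. $\Box$

### 5.3. Performance Analysis

For $S\subseteq\Omega$, let $\mathrm{agr}(S)=\max_{g\in O^k}|S\cap A(g)|/k$. We show that high utility requires high agreement, and that high agreement requires many batches.

**Lemma 7.** *For every $g\in O^k$, $f(A(g))=1-\eta$. If $|S|\le k$, then $f(S)\le1-(1-\mathrm{agr}(S))/\mathrm e$.*

*Proof:* Let $x=\mathbf 1_{A(g)}/k$. By Lemma 4(a,b), every node off the path of $g$ has $m_v\le\lambda<\tau/2$. So $\tilde x=x$, and
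$$Z(x)\ge1+\sum_{l=1}^L\Big[w\Big(\frac{t_l}k\Big)-w\Big(\frac{t_{l-1}}k\Big)\Big]\Big(1-\frac{t_l}k-2\tau\Big)\ge\int_0^1w(P)\,dP-O(\tau).$$
The integral equals $R/\gamma$, so $Z(x)\ge R$ for small $\tau$. This proves the first claim.

Now let $x=\mathbf 1_S/k$, and use the notation of Section 5.2 for the clean vector $\tilde x$. Choose $v\in\mathcal T$ maximizing $P_v$, and call the maximum $P$. Then $P\le\mathrm{agr}(S)$, and we may assume $P<1$. By (5),
$$Z(x)\le1+\sum_s\tilde x_s\big(w(P(s))-1\big).$$
The elements of $A(v)$ contribute a lower Riemann sum for $\int_0^P(w-1)$, which is at most $-\ln(1-P)-P$. The other elements have mass at most $1-P$, so they contribute at most $(1-P)(w(P)-1)\le P$. Hence $Z(x)\le1-\ln(1-P)$, which proves the second claim. $\Box$

**Lemma 8.** *The final observation $\Psi$ of a feasible $r$-batch policy satisfies $\mathbb E[\mathrm{agr}(\Psi)]\le r/k+2\eta$.*

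*Proof:* Say that $S\subseteq E$ *supports* a labeled string $h$ if, for every $1\le j\le|h|+1$, at least $\eta j$ of the $j$ longest prefixes of $h$ have labels in $S$. Here $h$ counts as its own prefix. Let $U(S)$ be the set of all prefixes of supported strings.

If $|S|\le k$, then $|U(S)|\le2k/\eta$. To see this, add the supported strings one at a time, together with their prefixes. Each addition brings at most $k$ new strings, and at least an $\eta$ fraction of them have labels in $S$. When the size first exceeds $2k/\eta$, it is at most $3k/\eta$, and more than $2k$ of the strings have labels in $S$. This contradicts Lemma 4(c).

Let $S_j$ contain the items selected in the first $j$ batches. Call an item $e$ of batch $j$ *predicted* if
$$(e,\Phi(e))\in\{(e(h),o):ho\in U(S_j)\}.$$
The set on the right is fixed before $\Phi(e)$ is observed. It grows with $j$ and has at most $2k/\eta$ elements. Since the states are independent and uniform, the expected number of predicted items is at most $2k/(\eta q)\le\eta k$.

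Now fix a run and any $g\in O^k$. For $0\le i<k$, let $h_i$ be the prefix of $g$ of length $i$. Let $d_j$ be the largest $i$ such that $S_j$ supports $h_i$, or $-1$ if there is none. Set $d_0=-1$ and $d_{r+1}=k-1$. The sequence $d_j$ is nondecreasing.

For $j\le r$ and $i>d_j$, fewer than $\eta(i-d_j)$ of the strings $h_{d_j+1},\dots,h_i$ have labels in $S_j$. Indeed, at the smallest $i$ violating this, every final segment of that list would have density at least $\eta$. Then $S_j$ would support $h_i$.

Consider a position $i$ whose pair $(e(h_i),g_{i+1})$ belongs to $\Psi$, and let $j$ be the batch in which $e(h_i)$ was selected.

- If $i<d_j$, then $e(h_i)$ is predicted. Distinct positions give distinct items.
- At most $r$ positions have $i=d_j$.
- If $i>d_j$, then $i\in(d_l,d_{l+1}]$ for some $l\ge j$, and $e(h_i)\in S_l$. By the preceding paragraph, there are at most $\sum_l\eta(d_{l+1}-d_l)=\eta k$ such positions.

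Thus $k\cdot\mathrm{agr}(\Psi)$ is at most $r+\eta k$ plus the number of predicted items. Taking expectations proves the lemma. $\Box$

*Proof of Theorem 4:* By Lemma 6, the instance has the required form. The sequential policy that selects $e(h)$ after observing the states $h$ ends with a set $A(g)$, so it obtains $1-\eta$. By Lemmas 7 and 8, an $r$-batch policy obtains at most $1-(1-r/k-2\eta)/\mathrm e$. The ratio is at most $1-(1-r/k)/\mathrm e+4\eta$. $\Box$

## 6. Non-Monotone Utilities

Without monotonicity or policywise submodularity, the price does not tend to zero with $\delta$.

**Theorem 5.** *Let $r\ge1$, and let $m=k-r$ be sufficiently large. There is a nonnegative, adaptive submodular and weak policywise submodular instance with $O(k^3)$ items such that $\mathrm{price}(r)\ge1/2-O(m^{-1/3})$.*

*Proof:* Put $h=\lfloor m/2\rfloor$ and $d=\lceil h^{2/3}\rceil$. Take a set $C$ of $2h$ items, containing a uniformly random set $D$ of $d$ *decoys*.

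Encode $D$ as the constant term of a polynomial of degree at most $h-1$ over a large finite field. The other coefficients are independent and uniform. The states of the items of $C$ are the values of this polynomial at distinct nonzero points. Any $h$ of these states determine $D$. Any $h-1$ of them, even if chosen adaptively, are uniform and independent of $D$.

Add a chain of items $(i,z)\in[r]\times[3k^2]$, with $z_1=1$ and independent uniform secrets $z_2,\dots,z_r$. The link $(i,z_i)$ shows $z_{i+1}$ if $i<r$, and shows $D$ if $i=r$. Every other chain item has a fixed blank state. With $c=|S\cap C|$, define
$$f(S,\phi)=c-\frac2d\,|S\cap D|\,(c-h)^+.$$

This is nonnegative since $c\le2h$. It is submodular because a product of nonnegative, nondecreasing, supermodular functions is supermodular. If $c<h$, every unselected item of $C$ has marginal value $1$. If $c\ge h$, the observations determine $D$. So all marginal values are determined by the observations.

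A sequential policy can follow the chain and then select $C\setminus D$, obtaining $2h-d$. This is the largest value of $f$: if $c=2h-d+j$ with $j\ge1$, then $|S\cap D|\ge j$ and $c-h\ge d/2$. Lemma 1 gives the stated properties.

Fix an $r$-batch policy. As in Theorem 2, it selects the last link before batch $r$ with probability at most $1/k$. At an additive cost of $2h/k$, we may therefore analyze the run in which that link does not show $D$.

List the selected items of $C$ in order, breaking ties within a batch by a fixed rule and padding the list to length $h$ if necessary. Its first $h$ entries are determined by the chain secrets and at most $h-1$ states from $C$. So they are independent of $D$. The number $X$ of decoys among them is hypergeometric, with mean $d/2$ and variance at most $d/4$.

The final utility is at most $h+h(1-2X/d)^+$, whose expectation is at most $h(1+d^{-1/2})$. Adding $2h/k$ and dividing by $2h-d$ gives $1/2+O(m^{-1/3})$. $\Box$

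## 7. Conclusion

In this paper, we determine the worst-case tradeoff between utility and batches in monotone adaptive submodular maximization. Saving a fraction $\delta$ of the batches costs, asymptotically, a fraction $1/(\mathrm e+\ln(1/\delta))$ of the optimum. The cost falls to $\Theta(\delta)$ under policywise submodularity, and it is at least one half for general non-monotone utilities. We do not determine the exact curve in these last two settings.
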